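# Learning Theory of Ternary Transformers: Entropy-Optimal Approximation and Exact Minimax Rates with Two Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Liao showed that a two-block Transformer approximates $\alpha$-Hölder functions, $\alpha\le1$, on a $d$-dimensional cube or manifold to accuracy $\varepsilon$ with $O(\varepsilon^{-d/\alpha})$ real weights of polynomial size. Their risk bound is minimax optimal up to a factor $\log n$. We prove that $O(\varepsilon^{-d/\alpha})$ weights from $\{-1,0,1\}$ suffice, still with two blocks, softmax attention and sinusoidal positional encodings. This holds for every $\alpha>0$ and on every compact set with covering numbers $O(t^{-d})$, $d\ge1$. Empirical risk minimization then attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ with no logarithmic factor, and a size penalty attains it without knowledge of $\alpha$, $d$ or the domain. With learned positional encodings, we also determine the optimal network size to first order on cubes, manifolds and self-similar fractals. It is the Kolmogorov entropy of the Hölder ball divided by the logarithm of the alphabet size.

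## 1 Introduction

Transformers [1] are increasingly limited by the memory their weights occupy, and large language models have been trained with weights in $\{-1,0,1\}$ [2]. Most approximation theory for Transformers instead counts real parameters, whose size and precision grow as the error decreases.

Within this theory, Shi and Liao [3] gave a particularly shallow construction. Their first encoder block attaches a local approximant to each token, and their second combines these through a softmax partition of unity (POU). For $\alpha\le1$ they reach uniform error $\varepsilon$ with $O(\varepsilon^{-d/\alpha})$ weights of size $O(\varepsilon^{-2d/\alpha}\log\frac1\varepsilon)$, and squared risk $O(n^{-2\alpha/(2\alpha+d)}\log n)$. Lai and Sun [4] cover all $\alpha>0$ on the cube, with feed-forward layers of growing depth and a factor $\log^2n$. The finite-precision Transformers of Jiao et al. [5] use $O(\varepsilon^{-d/\alpha}\log\frac1\varepsilon)$ bits. The entropy of the Hölder ball, however, is only of order $\varepsilon^{-d/\alpha}$ [6].

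We close this gap in two steps. First, we show that a Hölder function can be encoded on very small cells with no first-order loss against the best global code. Second, we show that one ternary block can decode these local descriptions, after which a softmax POU assembles them. This gives three contributions.

- **Ternary weights and arbitrary smoothness.** With weights from a $(2q+1)$-point subset of $[-1,1]$, two blocks and $O(\varepsilon^{-d/\alpha}/\log(2q+1))$ parameters suffice (Theorem 1). With learned positional encodings, the leading constant is optimal among all encoding methods (Theorem 2).
- **Exact minimax rates.** The logarithm in the risk disappears, for ternary and for real weights. One penalized estimator is rate-optimal for all $\alpha$ simultaneously (Theorem 3).
- **General geometry.** The rates hold on arbitrary low-dimensional sets, and the optimal constant holds on manifolds and self-similar fractals (Theorem 4).

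Section 2 defines the networks. Sections 3 and 4 treat cubes and general domains. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in Appendices A–C.

**Notation.** Logarithms are natural. We write $\sigma(t)=\max(t,0)$, $\varsigma(t)=1/(1+e^{-t})$, and
$$\ell=\lceil\log(1/\varepsilon)\rceil,\qquad V=\varepsilon^{-d/\alpha},\qquad \alpha'=\min(\alpha,1).$$
A quantity is *polylog* if it is at most $\ell^C$. Asymptotic notation refers to $\varepsilon\to0$. It may depend on the domain, the Hölder ball and the fixed number $\eta$ below, but is uniform in $q$ and in the target. The least number of Euclidean balls of radius $t$ covering $E$ is $\mathcal N(E,t)$.

## 2 Transformer architecture

We use the encoder of [3]. An input $x\in[0,1]^m$ is embedded in the first of $P$ tokens:
$$\mathbf Z_0=(\mathbf W_Ex+\mathbf b_E)\mathbf e_1^\top+\mathbf P\in\mathbb R^{D\times P}.$$
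A block applies multi-head attention (MHA), with column-wise softmax,
$$\mathbf Z\mapsto\sum_{i=1}^H\mathbf W^O_i\mathbf V_i\mathbf Z\operatorname{softmax}(\mathbf Z^\top\mathbf K_i^\top\mathbf Q_i\mathbf Z).$$
Here $\mathbf Q_i,\mathbf K_i\in\mathbb R^{d_k\times D}$ and $\mathbf V_i,(\mathbf W^O_i)^\top\in\mathbb R^{d_v\times D}$. The block then applies to each column a feed-forward network (FFN) $z\mapsto\mathbf W^2\sigma(\mathbf W^1z+\mathbf b^1)+\mathbf b^2$ of width $d_{\rm ff}$. All our networks have two blocks, whose output is denoted $\mathbf Z_2$.

**Definition 1 (Network classes).** An *architecture* $\mathfrak a$ specifies $D$, $P$ and the four sizes $H,d_k,d_v,d_{\rm ff}$ of each block. It is of one of two types.

- *Sinusoidal.* The matrix $\mathbf P$ is fixed as part of $\mathfrak a$. Each nonzero row is $(\sin(2\pi(j-1)/2^i))_j$ or $(\cos(2\pi(j-1)/2^i))_j$ for an integer $i\ge0$. The output is $\mathbf c^\top\mathrm{vec}(\mathbf Z_2)$.
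- *Learned.* The matrix $\mathbf P$ is trainable. The output is $\mathbf c^\top\mathbf Z_2\mathbf e_1$.

The size $N(\mathfrak a)$ counts all entries of all parameter arrays, including zeros and including $\mathbf P$. The class $\mathcal T_q(\mathfrak a)$ consists of the networks whose trainable entries lie in
$$\mathbb A_q=\{k/q:k\in\mathbb Z,\ |k|\le q\}.$$
For $\mathcal T_\infty(\mathfrak a)$ they range over $[-1,1]$.

Thus $\mathcal T_1$ is the ternary class. For sinusoidal architectures, $N$ is the dense parameter count of [3]. We fix $\eta\in(0,1)$, call an integer $q\ge1$ *admissible* if $2q+1\le V^\eta$, and put $b=\log(2q+1)$.

## 3 Learning on Euclidean domains

Write $\alpha=s+\beta$ with $s\in\mathbb N_0$ and $\beta\in(0,1]$. For $B,C_H>0$ define
$$[g]_\alpha=\max_{|\mathbf k|=s}\sup_{x\ne y}\frac{|\partial^{\mathbf k}g(x)-\partial^{\mathbf k}g(y)|}{\|x-y\|_2^\beta},\qquad
\mathcal F=\Big\{g\in C^s(\mathbb R^m):[g]_\alpha\le C_H,\ \max_{|\mathbf k|\le s}\|\partial^{\mathbf k}g\|_\infty\le B\Big\}.$$
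Errors are measured in the supremum norm on the domain $\mathcal X\subseteq[0,1]^m$. A class *has accuracy* $\varepsilon$ if every $g\in\mathcal F$ is within $\varepsilon$ of one of its members. The entropy $\mathcal H_\varepsilon$ is the logarithm of the least cardinality of such a class.

In this section $\mathcal X=[0,1]^d$ and $m=d$. For $\alpha\le1$, McShane's extension theorem shows that $\mathcal F$ restricts to the class considered in [3].

### 3.1 Approximation of Hölder functions

The construction rests on the following kind of description, which we define for general $\mathcal X$.

**Definition 2 (Local code).** A *local code of length* $\Lambda$ consists of a mesh $h\in[\ell^5\varepsilon^{1/\alpha},1]$, a shift $a\in[2h,3h)^m$, and a finite family of *atoms* $\phi$. Each atom is supported in $[-1,2]^m$ and has polylog supremum norm and $\alpha'$-Hölder constant. The atoms have lengths $\lambda(\phi)\in[1,\ell^{2/3}]$ with $\sum_\phi e^{-\lambda(\phi)}\le1$. For $\nu\in\mathbb Z^m$ put
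$$y_\nu(x)=\frac{x+a}{h}-\nu,\qquad\Omega_\nu=y_\nu^{-1}([0,1]^m),\qquad\Omega_\nu^+=y_\nu^{-1}([-1/\ell,1+1/\ell]^m).$$
For every $g\in\mathcal F$ and every *patch* $\Omega_\nu$ meeting $\mathcal X$, we require a function $p_\nu(x)=\sum_{|\mathbf k|\le s}c_{\nu,\mathbf k}e^{-\langle\mathbf k,x\rangle}$ with $c_{\nu,\mathbf k}=O(1)$, and a list of polylog many atoms $\phi_{\nu,i}$, such that
$$\Big|g-p_\nu-\varepsilon\sum_i\phi_{\nu,i}\circ y_\nu\Big|\le(1+o(1))\varepsilon\ \text{ on }\mathcal X\cap\Omega_\nu^+,\qquad\sum_{\nu,i}\lambda(\phi_{\nu,i})\le\Lambda.\tag{1}$$

**Lemma 1 (Local codes attain the entropy).** *There is a local code of length $\mathcal H_\varepsilon+o(V)$.*

Decoding local codes by attention gives the two approximation theorems.

**Theorem 1 (Approximation with sinusoidal encodings).** *Let $\alpha>0$. For all sufficiently small $\varepsilon$ and every admissible $q$, there is a sinusoidal architecture $\mathfrak a$ such that $\mathcal T_q(\mathfrak a)$ has accuracy $\varepsilon$ and*
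$$D\le C\log^3\frac1\varepsilon,\qquad N(\mathfrak a)\le C\,\frac{\varepsilon^{-d/\alpha}}{\log(2q+1)}.$$

For $q=1$ this is the parameter count of [3, Theorem 1], with each real weight replaced by a ternary digit. For the largest admissible $q$, the count falls to $O(\varepsilon^{-d/\alpha}/\log\frac1\varepsilon)$, with all weights in $[-1,1]$.

**Theorem 2 (Optimal size).** *Let $\alpha,\gamma,A>0$, let $\varepsilon$ be sufficiently small, and let $q$ be admissible.*

1. *There is a learned architecture $\mathfrak a$ with $D\le C\log^4\frac1\varepsilon$ such that $\mathcal T_q(\mathfrak a)$ has accuracy $(1+\gamma)\varepsilon$ and*
$$N(\mathfrak a)\le(1+\gamma)\frac{\mathcal H_\varepsilon}{\log(2q+1)}.$$
2. *Whenever $\mathcal T_q(\mathfrak a)$ has accuracy $\varepsilon$, we have $N(\mathfrak a)\ge\mathcal H_\varepsilon/\log(2q+1)$. Moreover $\mathcal H_\varepsilon\asymp\varepsilon^{-d/\alpha}$.*
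3. *An architecture that has accuracy $\varepsilon$ with real weights bounded by $\varepsilon^{-A}$ satisfies $N(\mathfrak a)\ge c_A\varepsilon^{-d/\alpha}/\log\frac1\varepsilon$.*

For example, if $d=\alpha=1$ then $\mathcal H_\varepsilon\sim(\log2)C_H/\varepsilon$ [6, §2]. The smallest learned ternary architecture of accuracy $\varepsilon$ therefore has $(\log_32+o(1))C_H/\varepsilon\approx0.631\,C_H/\varepsilon$ weights. The bound in [3] is $(400C_H+340)/\varepsilon$ real weights.

*Proof sketch.* The details are in Appendix B.

**Packing.** We cut each list of atoms into words, and index each word by a block of digits from $\mathbb A_q$. Each token receives $\ell^3$ words from one patch.

**First MHA.** This layer gives each token its indices, its local coordinate and the exponentials $e^{-i-\langle\mathbf k,x\rangle}$. Softmax supplies the small real multipliers that ternary weights lack.

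**First FFN.** One dictionary, shared by all tokens, evaluates the words. It has $o(V/b)$ weights.

**Second block.** A softmax POU selects the patches near $x$ and averages their tokens. The last FFN restores the scale. ∎

### 3.2 Generalization analysis

Let $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a distribution $\rho$ on $\mathcal X\times[-B,B]$. Let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the $L^2$ norm of the input marginal, which is arbitrary. Write $\mathcal E_{\mathcal S}(f)=\frac1n\sum_i(f(x_i)-y_i)^2$, and let $\pi_B$ denote clipping to $[-B,B]$.

**Theorem 3 (Exact minimax rate).** *Let $\alpha>0$, let $f_\rho$ be the restriction of a member of $\mathcal F$, and put $\varepsilon=n^{-\alpha/(2\alpha+d)}$. For all sufficiently large $n$,*
$$\mathbb E\|\pi_Bf_{\mathcal S}-f_\rho\|_\rho^2\le C\,n^{-\frac{2\alpha}{2\alpha+d}}$$
*holds uniformly in $\rho$ for each of the following estimators.*

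1. *$f_{\mathcal S}$ minimizes $\mathcal E_{\mathcal S}$ over $\mathcal T_q(\mathfrak a)$, with $q$ and $\mathfrak a$ as in Theorem 1.*
2. *$f_{\mathcal S}$ minimizes $\mathcal E_{\mathcal S}$ over $\mathcal T_\infty(\mathfrak a)$, where $\mathfrak a$ is the architecture of Theorem 1 for the largest admissible $q$.*
3. *$f_{\mathcal S}$ minimizes $\mathcal E_{\mathcal S}(f)+192B^2N(\mathfrak a)/n$ over all learned architectures $\mathfrak a$ and all $f\in\mathcal T_1(\mathfrak a)$.*

This is the classical minimax order [7]. The third estimator uses only the sample and $B$.

*Proof sketch.* The approximating classes have logarithmic cardinality, or logarithmic covering number, $O(V)$. An oracle inequality then bounds the risk by $O(\varepsilon^2+V/n)$. See Appendix C. ∎

## 4 Adaptivity to manifolds and fractal sets

Let $\mathcal X\subseteq[0,1]^m$ be nonempty and compact, and let $d\ge1$ be real. We say that $\mathcal X$ has *dimension at most $d$* if $\mathcal N(\mathcal X,t)\le Ct^{-d}$ for $t\le1$. It has *dimension $d$* if also $\mathcal N(\mathcal X,t)\ge ct^{-d}$.

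A network has to store the shape of the domain as well as the target. The following condition makes that cost negligible.

**Definition 3 (Tame set).** Put $\mathcal X_{c,t}=(\mathcal X-c)/t$. The set $\mathcal X$ is *tame* if, for all small $t$ and all $\vartheta\in[\sqrt t,1/2]$, there is a family of at most $\vartheta^{-C}$ subsets of $[0,1]^m$ with the following property. For each $c\in\mathbb R^m$, one member contains $\mathcal X_{c,t}\cap[0,1]^m$ and lies in the closed $\vartheta$-neighborhood of $\mathcal X_{c,t}$.

Cubes, compact $C^2$ submanifolds without boundary, self-similar sets with the open set condition, and finite unions of these are tame (Lemma 2).

**Theorem 4 (General domains).** *Theorems 1 and 3 hold on every set of dimension at most $d$. Theorem 2 holds on every tame set of dimension $d$.*

On a compact connected manifold of positive reach, geodesic and Euclidean distances are comparable. A geodesically $\alpha$-Hölder function with $\alpha\le1$ therefore extends to a member of $\mathcal F$, after enlarging $C_H$. So Theorem 4 covers the targets of [3, Theorems 3 and 4], with ternary weights and without the logarithm in the risk.

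## 5 Related work and discussion

| Reference | Smoothness | Depth | Weights | Extra factor in the risk |
|---|---|---|---|---|
| Lai and Sun [4] | $\alpha>0$ | $O(\log\frac1\varepsilon)$, with FFN layers | $O(V)$ real, polynomial size | $\log^2n$ |
| Shi and Liao [3] | $\alpha\le1$ | 2 blocks | $O(V)$ real, polynomial size | $\log n$ |
| This paper | $\alpha>0$ | 2 blocks | $O(V)$ ternary | none |

**Quantized networks and exact rates.** Güntürk and Li [8] obtain approximation rates for one-bit networks. Ou and Bölcskei [9] remove the logarithm for ReLU regression when $d=\alpha=1$. The closest statistical result is due to Li, Shen, Yang and Zhang [10]. For $\alpha\le1$ on the cube, they obtain the optimal order of bits in $L^p$, $p<\infty$, and the exact minimax rate for bounded design densities. Their networks may be ternary, but use specially designed activations. Our results use ReLU and softmax, and cover uniform error, all $\alpha$, general domains and the leading constant.

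**Low-dimensional data.** Nakada and Imaizumi [11] treat ReLU networks on sets of low Minkowski dimension. Havrilla and Liao [12] treat ReLU attention on manifolds. Both lose logarithmic factors.

**Origins of the techniques.** Aggregating token-wise approximants by a softmax POU is the idea of [3]. Incremental coding of Taylor coefficients comes from [6], and its use at two scales inside networks from [13]. Using short codewords with one small shared decoder is Lupanov's principle of local coding [14]. Lemma 4 adapts the greedy and fractional covering arguments of [15, 16]. The oracle inequality is Barron's complexity regularization [17]. Storing a target in extra tokens also appears in the theory of prompting [18].

## 6 Conclusion

Two ternary encoder blocks suffice for the optimal order of storage and the exact minimax rate, at every smoothness and on general low-dimensional sets.

The results have limits. The embedding dimension is polylogarithmic, whereas it is constant in [3], and our sinusoidal encodings use several repeated frequencies. The leading constant one is proved only for learned architectures. Only the weights are quantized, while activations are exact. Constants and thresholds depend on the ambient dimension, and we do not address the cost of training.

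## Appendix

Throughout, $\mathcal X$ has dimension at most $d$, where $d\ge1$, and $\varepsilon$ is sufficiently small.

## A Proof of preliminary results

### A.1 Tame domains

**Lemma 2.** *The sets listed after Definition 3 are tame.*

*Proof.* Tameness passes to finite unions. If $\mathcal X_{c,t}$ misses $[0,1]^m$, use the empty set. Otherwise it suffices to find a closed set $Z$, from a family of size $\vartheta^{-C}$, with two properties: $\mathcal X_{c,t}\cap[0,1]^m$ lies within $\vartheta/2$ of $Z$, and $Z\cap[-1,2]^m$ lies within $\vartheta/2$ of $\mathcal X_{c,t}$. The points of $[0,1]^m$ within $\vartheta/2$ of $Z$ then form the required set.

In each case we describe $Z$ by $O(1)$ bounded real numbers and round them to a small multiple of $\vartheta$. For a cube, use the box $\mathcal X_{c,t}\cap[0,1]^m$. For a manifold, use a tangent plane at a point of $\mathcal X_{c,t}\cap[0,1]^m$. Its error in both directions is $O(t)$, which is at most $\vartheta/4$ for small $t$.

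A self-similar set with the open set condition is a union of similar copies of itself with ratios comparable to $t$, only $O(1)$ of which meet a given cube of side $t$ [19, proof of Theorem 9.3]. Use the union of those copies, rescaled, and round the coefficients of their similarity maps. ∎

### A.2 Construction of local codes

Let $\mathcal G=\{f\in C^s(\mathbb R^m):[f]_\alpha\le C_H\}$. The *label* of $f\in\mathcal G$ on a closed cube $J$ with side $t$ and lower corner $c_J$ is the integer vector $(\lfloor t^{|\mathbf k|-\alpha}\partial^{\mathbf k}f(c_J)\rfloor)_{|\mathbf k|\le s}$. If $f,f'\in\mathcal G$ have the same label, Taylor's theorem gives
$$|\partial^{\mathbf k}(f-f')|\le C_0t^{\alpha-|\mathbf k|}\quad\text{on }J,\qquad|\mathbf k|\le s.\tag{2}$$
Hence the label on $J$ leaves $O(1)$ possibilities for the label on each dyadic child of $J$.

Let $T$ and $T'$ be the largest powers of two with $T\le\ell^{1/(2m)}$ and $T'\le T^{1/(2m)}$. Set
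$$r=(\varepsilon/C_0)^{1/\alpha},\quad\delta=Tr,\quad\delta'=\delta/T',\quad h=\ell^5\delta,\quad\mu=1/\log T,\quad\vartheta=\ell^{-1-\alpha}.$$
Divide the patches into *cells* $I$ of side $\delta$. Let $I^-,I^+,I^*$ be the concentric closed cubes of sides $(1-2\mu)\delta$, $(1+2\mu)\delta$ and $2\delta$. Let $\mathcal I$ be the set of cells for which $I^+$ meets $\mathcal X$. Then $|\mathcal I|=O(\delta^{-d})=O(V/T)$.

Let $\mathcal G_I$ consist of the $f\in\mathcal G$ whose Taylor polynomial of degree $s$ at the lower corner of $I^*$ vanishes. For $g\in\mathcal F$, let $g_I\in\mathcal G_I$ be $g$ minus this Taylor polynomial. We identify the classes $\mathcal G_I$ by translation. For $f\in\mathcal G_I$ and $x,y\in I^*$,
$$|f(x)|\le C\delta^\alpha,\qquad|f(x)-f(y)|\le C\delta^\alpha(\|x-y\|_2/\delta)^{\alpha'}.\tag{3}$$

Call a dyadic subcube of $I^*$ *coarse* if its side is at least $\delta'$. There are $O(\sqrt T)$ of these. Their labels partition $\mathcal G_I$ into *coarse classes*, and $\mathcal U_I(g)$ denotes the class of $g_I$. The next lemma shows that members of these classes can be chosen independently in different cells.

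**Lemma 3 (Gluing).** *There is $\omega=o(1)$ with the following property. For every $g\in\mathcal F$ and all choices $f_I\in\mathcal U_I(g)$, $I\in\mathcal I$, some $F\in(1+\omega)\mathcal F$ equals $g+f_I-g_I$ within distance $\mu\delta/3$ of each $I^-$.*

*Proof.* Take smooth $\zeta_I$ with values in $[0,1]$, equal to one within $\mu\delta/3$ of $I^-$ and zero beyond $2\mu\delta/3$, with $|\partial^{\mathbf k}\zeta_I|\le C(\mu\delta)^{-|\mathbf k|}$ for $|\mathbf k|\le s+1$. Put
$$e_I=f_I-g_I,\qquad F=g+\sum_I\zeta_Ie_I,\qquad\theta=\frac{\delta'}{\mu\delta}=o(1).$$
By (2), $|\partial^{\mathbf k}e_I|\le C_0\delta'^{\,\alpha-|\mathbf k|}$ on $I^*$. Leibniz's rule gives $|\partial^{\mathbf k}(F-g)|\le C\delta'^{\,\alpha-|\mathbf k|}=o(1)$ for $|\mathbf k|\le s$.

It remains to bound $[F]_\alpha$. Let $|\mathbf k|=s$ and $t=\|x-y\|_2$, and write $\Delta u=u(x)-u(y)$. If $t\ge\mu\delta/3$, then
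$$|\Delta\partial^{\mathbf k}F|\le C_Ht^\beta+C\delta'^{\,\beta}\le(C_H+C\theta^\beta)t^\beta.$$

If $t<\mu\delta/3$, we may assume that one point lies in the support of some $\zeta_I$. Both then lie in $I$. There $\partial^{\mathbf k}F=\partial^{\mathbf k}g+\zeta_I\partial^{\mathbf k}e_I+R$, where $R$ collects the terms in which $\zeta_I$ is differentiated. This $R$ is $C^1$, with $|\nabla R|\le C\delta'^{\,\beta}/(\mu\delta)$. Since $\Delta\partial^{\mathbf k}g_I=\Delta\partial^{\mathbf k}g$,
$$\Delta\partial^{\mathbf k}F=(1-\zeta_I(x))\Delta\partial^{\mathbf k}g+\zeta_I(x)\Delta\partial^{\mathbf k}f_I+(\Delta\zeta_I)\,\partial^{\mathbf k}e_I(y)+\Delta R.$$
The first two terms total at most $C_Ht^\beta$ in modulus. The last two total at most $C\delta'^{\,\beta}t/(\mu\delta)\le C\theta^\beta t^\beta$. ∎

Enlarge $\omega=o(1)$ so that $\omega\ge1/\ell$ and so that members of $\mathcal G_I$ vary by at most $\omega\varepsilon$ over distance $\vartheta\delta$ in $I^*$. This is possible by (3), since $\delta^\alpha\vartheta^{\alpha'}=O((T/\ell)^\alpha\varepsilon)$.

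For a coarse class $\mathcal U$ and a set $E\subseteq I^-$, fix a smallest partition of $\mathcal U$ into parts of diameter at most $(2+6\omega)\varepsilon$ in the supremum norm on $E$. Let $n(\mathcal U,E)$ be the number of parts, with $n(\mathcal U,\emptyset)=1$. Labelling all dyadic cubes down to side $r$ and using (2) gives $\log n(\mathcal U,E)=O(T^m)=O(\sqrt\ell)$.

**Lemma 4 (Local entropies add up).** *Suppose that each $E_I\subseteq I^-$ lies within $\vartheta\delta$ of $\mathcal X$. Then for every $g\in\mathcal F$,*
$$\sum_{I\in\mathcal I}\log n(\mathcal U_I(g),E_I)\le\mathcal H_\varepsilon+o(V).$$

*Proof.* Labelling down to a side comparable to $r\ell^{-1/\alpha}$ gives a finite $\varepsilon/\ell$-net $\mathcal U_I'\subseteq\mathcal U_I(g)$ on $I^*$, with $\log|\mathcal U_I'|$ polylog. Call a subset of $\mathcal U_I'$ *tight* if its diameter on $E_I$ is at most $(2+4\omega)\varepsilon$. Define
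$$\theta_I=\min_{\emptyset\ne U\subseteq\mathcal U_I'}\ \max_{U'\subseteq U\text{ tight}}\frac{|U'|}{|U|},$$
and let $U_I$ attain the minimum.

Repeatedly remove a largest tight subset from what is left of $\mathcal U_I'$. Each step removes at least a fraction $\theta_I$, so the net is exhausted in at most $\theta_I^{-1}(1+\log|\mathcal U_I'|)$ steps. Assigning every function to a nearest net point yields
$$\log n(\mathcal U_I(g),E_I)\le\log(1/\theta_I)+O(\log\ell).$$

Next cover $(1+\omega)\mathcal F$ by $e^{\mathcal H_\varepsilon}$ balls of radius $(1+\omega)\varepsilon$ on $\mathcal X$. Assign each tuple in $\prod_IU_I$ to a ball containing its glued function from Lemma 3. Suppose that $(f_I)$ and $(f_I')$ are assigned to the same ball. Then $|f_I-f_I'|\le(2+2\omega)\varepsilon$ at all points of $\mathcal X$ within $\mu\delta/3$ of $I^-$. Since $\vartheta\le\mu/3$, it follows that $|f_I-f_I'|\le(2+4\omega)\varepsilon$ on $E_I$.

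The tuples assigned to one ball therefore lie in a product of tight sets, and form at most a fraction $\prod_I\theta_I$ of all tuples. Hence $\sum_I\log(1/\theta_I)\le\mathcal H_\varepsilon$. Finally, $|\mathcal I|\log\ell=o(V)$. ∎

The following lemma contains Lemma 1.

**Lemma 5 (Local codes on general sets).** *There is a local code of length $O(V)$. If $\mathcal X$ is tame, there is one of length $\mathcal H_\varepsilon+o(V)$.*

*Proof.* **Step 1: Seams and shapes.** In the general case take any shift, and put $\Sigma=\mathbb R^m$ and $E_I=\emptyset$.

In the tame case, let $\Sigma$ consist of the points within $\mu\delta$ of a hyperplane of the cell grid or within $2h/\ell$ of a hyperplane of the patch grid. For a uniformly random shift $a$, a fixed ball of radius $r$ meets $\Sigma$ with probability $O(\mu+1/T+1/\ell)=O(\mu)$. We can therefore fix $a$ with
$$\mathcal N(\mathcal X\cap\Sigma,r)=O(\mu V).\tag{4}$$
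If $I^+\subseteq\Sigma$, put $E_I=\emptyset$. Otherwise put $E_I=I^-\cap(c_I+\delta Y)$, where $Y$ is given by Definition 3 with $c=c_I$ and $t=\delta$.

In both cases the *shapes* $E_I-c_I$ take polylog many values, Lemma 4 applies, and $\mathcal X\cap I^+\subseteq\Sigma\cup E_I$.

The list of a patch $\Omega_\nu$ will have one atom for each $I\in\mathcal I$ such that $I^+$ meets $\Omega_\nu^+$. There are polylog many such cells. A cell occurs in at most $2^m$ lists. If it occurs in more than one, then $I^+$ lies within $h/\ell+2\delta\le2h/\ell$ of a patch hyperplane, so $E_I=\emptyset$.

**Step 2: Trees.** Let $\mathfrak t_I$ consist of the coarse subcubes of $I^*$ and all its dyadic subcubes of side at least $r$ that meet $\mathcal X\cap\Sigma\cap I^+$. This is a rooted tree with $O(T^m)$ nodes.

Members of $\mathcal G_I$ have label zero at the root. Each node has $O(1)$ possible sets of children, and each child has $O(1)$ possible labels. So at most $C^j$ labelled trees with $j$ nodes can arise.

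A ball of radius $t\le2\delta$ meets $O(1)$ nodes of side $t$ among all the trees. Thus
$$\sum_{I\in\mathcal I}|\mathfrak t_I|\le O(V/\sqrt T)+C\sum_{i\ge0:\,2^i\le2T}\mathcal N(\mathcal X\cap\Sigma,2^ir).\tag{5}$$
The $i$-th term is $O(2^{-i}V)$, so the total is $O(V)$. In the tame case, (4) improves that term to $O(\min(\mu,2^{-i})V)$, and the total is $o(V)$.

**Step 3: Smooth part.** Let $c$ be the lower corner of $\Omega_\nu$. Take the degree-$s$ Taylor polynomial of $u\mapsto g(-\log u_1,\dots,-\log u_m)$ at $(e^{-c_1},\dots,e^{-c_m})$, and substitute $u_i=e^{-x_i}$. This gives $p_\nu$ of the required form, with $|g-p_\nu|\le Ch^\alpha$ on $y_\nu^{-1}([-1,2]^m)$.

For a cell in the list, the function $g-g_I-p_\nu$ is $O(h^\alpha)$ on $I^*$ and has bounded derivatives of order $s+2$. It is therefore within $O(\delta^{s+2})=o(\varepsilon)$ of a polynomial of degree at most $s+1$. Since $h^\alpha/\varepsilon$ is polylog, the polynomials of this degree that are $O(h^\alpha)$ on $I^*$ have an $\varepsilon/\ell$-net of polylog size. Fix one such net, up to translation, and choose $\pi$ in it with
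$$|g-g_I-p_\nu-\pi|=o(\varepsilon)\quad\text{on }I^*.\tag{6}$$

**Step 4: Atoms.** The *codeword* of $(g,\nu,I)$ records five items:

- the position of $I$ relative to $\Omega_\nu$;
- the polynomial $\pi$;
- the shape of $E_I$;
- the tree $\mathfrak t_I$, labelled by $g_I$;
- the part containing $g_I$ in the partition chosen for $(\mathcal U_I(g),E_I)$.

Give it length $C\log\ell+C|\mathfrak t_I|+\log n(\mathcal U_I(g),E_I)$, which lies in $[1,\ell^{2/3}]$. The labelled tree determines the coarse class. Summing first over parts, then over labelled trees, and then over the other three items gives $\sum e^{-\lambda}\le1$ for large $C$.

Consider all $f\in\mathcal G_I$ that have the recorded labels and lie in the recorded part. Let $\bar f$ be the average of their pointwise supremum and infimum on $I^*$. It satisfies (3). We have $|g_I-\bar f|\le(1+3\omega)\varepsilon$ on $E_I$. By (2), we also have $|g_I-\bar f|\le\varepsilon/2$ on $\mathcal X\cap\Sigma\cap I^+$.

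Let $\chi_I$ be the convolution of $\mathbf 1_I$ with the uniform density on $[-\mu\delta,\mu\delta]^m$. These functions form a partition of unity, are supported in $I^+$, and are $O(1/(\mu\delta))$-Lipschitz. Define the atom of the codeword by
$$\varepsilon\,\phi\circ y_\nu=\chi_I\,(\pi+\bar f).$$
It depends only on the codeword and is supported in $[-1,2]^m$. Its norms are polylog, by (3) and the equivalence of norms on polynomials of fixed degree.

On $\mathcal X\cap\Omega_\nu^+$ the $\chi_I$ in the list sum to one. The bounds on $g_I-\bar f$ and (6) thus give the error bound in (1). By Step 1, the total length is at most
$$C|\mathcal I|\log\ell+C\sum_I|\mathfrak t_I|+\sum_I\log n(\mathcal U_I(g),E_I).$$
In the general case the last sum vanishes, and (5) gives $O(V)$. In the tame case, (5) and Lemma 4 give $\mathcal H_\varepsilon+o(V)$. ∎

### A.3 Lemmas for the Transformer layers

**Lemma 6 (Digits).** *Let $\xi_i>0$ satisfy $\xi_i\le(2q+1)\xi_{i+1}$. If $|t|\le\xi_0$, there are $t_i\in\mathbb A_q$ with $|t-\sum_{i=0}^nt_i\xi_i|\le\xi_n/(2q)$ for all $n\ge0$.*

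*Proof.* A number of modulus at most $(1+\frac1{2q})\xi_i$ is within $\xi_i/(2q)$ of $\xi_i\mathbb A_q$. Since $\xi_i/(2q)\le(1+\frac1{2q})\xi_{i+1}$, this step can be repeated on the remainder. ∎

**Lemma 7 (Integer ridge sums).** *For $A\ge2$ there is a positive integer $R\le A^C$ with the following property. Let $\psi$ be supported in $[-1,2]^m$, with supremum norm and $\alpha'$-Hölder constant at most $A$. Then on $[-1,2]^m$ it is within $1/A$ of a function*
$$\hat\psi(y)=R^{-1}\sum_i\pm|\langle a_i,y\rangle+b_i|$$
*with at most $A^C$ terms and integer coefficients of modulus at most $A^C$.*

*Proof.* Extend $\psi$ with period four. The Fejér kernel of order $n$ has second moment $O(1/n)$, so the tensor Fejér mean has error $O(An^{-\alpha'/2})$. This mean is a sum of $O(n^m)$ terms $c\cos(\frac\pi2\langle k,y\rangle+\theta)$, with $|c|\le A$, $k\in\mathbb Z^m$ and $\|k\|_\infty\le n$.

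Interpolate each term linearly in $t=\langle k,y\rangle\in[-2mn,2mn]$, with knots $i/n'$. The error per term is $O(A/n')$. The interpolant is a combination of the functions $|t-i/n'|$, the two end knots supplying its affine part, and its coefficients are polynomially bounded in $A,n,n'$.

Round these coefficients to multiples of $1/n''$, write integer multiples as repeated terms, and put $R=n'n''$. Choosing $n,n',n''$ successively as large powers of $\lceil A\rceil$ proves the claim. ∎

**Lemma 8 (First MHA layer).** *Fix $A>0$, and let $q$ be admissible. Let $P\ge2$ be polynomially bounded in $1/\varepsilon$, let $D'=O(\ell^3)$, and let $u_1,\dots,u_P\in\mathbb R^{D'}$ have entries $O(1)$. Suppose that each coordinate of $\Psi:[0,1]^m\to\mathbb R^{D'}$ is affine with coefficients $O(1)$, or equals $e^{-i-\langle\mathbf k,x\rangle}$ with $|\mathbf k|\le s$ and an integer $1\le i\le2\ell$.*

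*Then an embedding and one MHA layer over $\mathbb A_q$ produce the columns $u_j+\Psi(x)$, padded with zeros, up to error $O(\varepsilon^A)$, in each of the following settings.*

1. *If $P$ is a power of two, the encoding can be sinusoidal, with $D=O(\ell^3)$, $d_k=2$, $d_v=1$ and $H=O(P\ell/b)+\mathrm{polylog}$.*
2. *Suppose that $u_j=\mathbf M\mathbf r_j$, where $\mathbf r_j\in\mathbb A_q^{D''}$, $\mathbf r_1=\mathbf r_2=0$, $D''$ is polylog and $\mathbf M$ has entries $O(1)$. Then the encoding can be learned, with $D=\max(D',D''+O(\ell))$ and polylog $H,d_k,d_v$.*

*Proof.* Put $G=\ell^2$ and $L=\lceil\log_2P\rceil=O(\ell)$. We index queries by $j$ and keys by $k$. Token $k$ will have coordinates $1$, $\mathbf 1_{k=1}$ and $\mathbf 1_{k=1}x$.

We also need an integer combination $\kappa_k$ of its coordinates that vanishes at $k=1$ and at exactly one other token, and is at most $-G$ elsewhere. In setting 1, use the positional vectors
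$$\mathbf p_k=\big(\sin(2\pi(k-1)/2^i),\cos(2\pi(k-1)/2^i)\big)_{i=1}^L,\qquad\kappa_k=G\sum_{i=1}^{L-1}\big(\cos(2\pi(k-1)/2^i)-1\big).$$
Here $\kappa_k=0$ for $k\in\{1,P/2+1\}$, and for every other $k$ one of the cosines in $\kappa_k$ equals $-1$. In setting 2, add a coordinate $\mathbf 1_{k=2}$ and put $\kappa_k=-G(1-\mathbf 1_{k=1}-\mathbf 1_{k=2})$.

A head with scores $\kappa_k+\mathbf 1_{k=1}z_j(x)$ and values $\mathbf 1_{k=1}v(x)$, where $|v|\le1$, returns at token $j$
$$v(x)\,\varsigma(z_j(x))+O(Pe^{-G}).\tag{7}$$
This scalar is then multiplied by a column of $\mathbf W^O$. We use polynomially many heads, so the errors in (7) total $O(\varepsilon^A)$.

**Step 1: The function $\Psi$.** Take $z_j=-i$ for $0\le i\le G$, and $v\in\{1,x_1,\dots,x_m\}$. Lemma 6, with ternary digits and $\xi_i=\varsigma(-i)$, realizes each affine coordinate within $O(e^{-G})$ using $O(G)$ heads. Coefficients exceeding $1/2$ are handled, here and below, by repeating heads $O(1)$ times.

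For the exponentials, define integers $a_1=1$ and $a_n=\sum_{e\mid n,\,e\ge2}(-1)^ea_{n/e}$. Induction gives $|a_n|\le n^2$. Comparing coefficients gives the Lambert series
$$t=\sum_{n\ge1}a_n\frac{t^n}{1+t^n},\qquad0\le t<1.$$
For $t=e^{-i-\langle\mathbf k,x\rangle}\le1/e$, the $n$-th fraction is $\varsigma(-ni-n\langle\mathbf k,x\rangle)$, which has the form (7). Keep the terms $n\le G$ and use $|a_n|$ heads for each. The error is $O(G^2e^{-G})$.

**Step 2: The vectors $u_j$ in setting 1.** If $j'\ne j$, the two positions are antipodal at some frequency, so $\langle\mathbf p_j,\mathbf p_{j'}\rangle\le L-2$. Let $\mathbf g_j$ be a nearest integer vector to $G\mathbf p_j$. For each $j$ and $n\ge0$, use (7) with $v=1$ and
$$z_{j'}=\langle\mathbf g_j,\mathbf p_{j'}\rangle-\lfloor\langle\mathbf g_j,\mathbf p_j\rangle\rfloor-n\lfloor b\rfloor.$$
For $j'\ne j$ this is at most $-2G+2L+1\le-G$, so the head's output there is negligible. At $j'=j$ it returns $\xi_n=\varsigma(\theta_j-n\lfloor b\rfloor)$, for some $\theta_j\in[0,1)$.

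We have $\xi_0\ge1/2$, $\xi_n/\xi_{n+1}\le e^b=2q+1$ and $\xi_n\le e^{1-nb/2}$. Apply Lemma 6 to every coordinate of $u_j$, and place the digits in the columns of $\mathbf W^O$. This writes $u_j$ within $O(\varepsilon^A)$ using $O(\ell/b)$ heads.

Every score used so far is a sum of at most two products of an integer query form and an integer key form. Repeat each coordinate of $\mathbf p_k$ a total of $G$ times, and each of $1$, $\mathbf 1_{k=1}$ and $\mathbf 1_{k=1}x$ a total of $O(\ell^3)$ times. The forms then have ternary coefficients, and $D=O(\ell^3)$. The constant rows are the cosine rows with $i=0$.

**Step 3: The vectors $u_j$ in setting 2.** Store in token $k$ the vector $\mathbf r_k$ and an address $\mathbf a_k$. Take $\mathbf a_2=0$ and distinct $\mathbf a_k\in\{\pm1\}^L$ for $k\ne2$. Consider the scores
$$G\langle\mathbf a_j,\mathbf a_k\rangle-(GL+i)(1-\mathbf 1_{k=2}).$$
For $j\ne2$ they equal $-i$ at $k=j$, vanish at $k=2$, and are at most $-2G$ elsewhere. With one coordinate of $\mathbf r_k$ as value, the head returns $\varsigma(-i)$ times that coordinate of $\mathbf r_j$, up to $O(Pe^{-G})$. The same holds for $j=2$, which attends to itself up to this error and has $\mathbf r_2=0$.

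Lemma 6 now realizes each entry of $\mathbf M$ with $O(G)$ heads. Finally, an integer matrix whose entries have absolute sum at most $t$ equals $\mathbf K^\top\mathbf Q$ for ternary $\mathbf K,\mathbf Q$ with $t$ rows. So polylog $d_k$ suffices for Steps 1 and 3, without repeating coordinates. ∎

## B Proof of the approximation results

### B.1 Decoding a local code

**Proposition 9.** *Suppose that there is a local code of length $\Lambda=O(V)$, and let $q$ be admissible. Then $\mathcal T_q(\mathfrak a)$ has accuracy $(1+o(1))\varepsilon$ for each of the following:*

- *a sinusoidal architecture with $D=O(\ell^3)$ and $N=O(V/b)$;*
- *a learned architecture with $D=O(\ell^4)$ and $N\le(\Lambda+o(V))/b$.*

*Proof.* Fix $\eta'$ with $\max(1/2,\eta,1-\alpha/d)<\eta'<1$, and set
$$K=\lfloor\eta\log V/b\rfloor,\qquad W=(2q+1)^K,\qquad S=\ell^3,\qquad\Gamma=\lceil V^{\eta'}\rceil.$$
Then $K\ge1$, $Kb\asymp\ell$ and $W\le V^\eta$. Since $1/h\le V$, the number $\Gamma$ exceeds each of $W$, $\varepsilon/h$ and $h^{-1/2}$ by a positive power of $1/\varepsilon$.

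**Step 1: Packing.** A *word* is a possibly empty sequence of atoms of total length at most $\lambda_*=Kb-\ell^{2/3}$. For each fixed number of atoms there are at most $e^{\lambda_*}$ words, because $\sum e^{-\lambda}\le1$. Hence there are at most $(1+\lambda_*)e^{\lambda_*}$ words in all.

Let $n_*\ge1$ be a polylog bound for the number of atoms in a list. Then $n_*(1+\lambda_*)e^{\lambda_*}\le W$. So the pairs consisting of a word and an integer $1\le n\le n_*$ can be given distinct integer indices $w$ with $|w|\le(W-1)/2$. Each index has an expansion
$$w=\sum_{i=0}^{K-1}q(2q+1)^it_i,\qquad t_i\in\mathbb A_q.$$
Let $\psi_w$ be $n$ times the sum of the atoms in the word. Lemma 7 gives approximants $\hat\psi_w$ with error at most $1/(S\ell)$ and a common denominator $R$. This denominator, the numbers of terms and the coefficients are all bounded by a polylog number $R'$.

Given $g$, cut the list of each patch greedily into words. Every word but the last has length greater than $Kb-2\ell^{2/3}$. Distribute the words over as few tokens as possible, $S$ per token and at least one token per patch, padding with empty words. If patch $\nu$ has $n_\nu$ tokens, pair each of its words with the integer $n_\nu$.

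Token $j$ now has a patch $\nu_j$ and indices $w_{j,1},\dots,w_{j,S}$. By construction,
$$\frac1{n_\nu}\sum_{j:\,\nu_j=\nu}\ \sum_{u=1}^S\psi_{w_{j,u}}=\sum_i\phi_{\nu,i}.\tag{8}$$
There are $O(h^{-d})=O(V\ell^{-5})$ patches meeting $\mathcal X$. The number of tokens is therefore at most an integer
$$P_0=\frac{\Lambda}{S(Kb-2\ell^{2/3})}+O(V\ell^{-5})=O(V\ell^{-4}),\tag{9}$$
which does not depend on $g$.

By Lemma 6, there are a constant integer $C_1$ and ternary digits $t_{\nu,\mathbf k,i}$ such that
$$\hat p_\nu=C_1\sum_{|\mathbf k|\le s}\sum_{i=1}^{2\ell}t_{\nu,\mathbf k,i}E_{\mathbf k,i},\qquad E_{\mathbf k,i}(x)=e^{-i-\langle\mathbf k,x\rangle},$$
is within $O(\varepsilon^2)$ of $p_\nu$ on $[0,1]^m$.

The *record* $\mathbf r_j$ lists these digits for $\nu_j$, the binary digits of $\nu_j\in[1,1/h+3]^m$, and the digits of the $w_{j,u}$. It has $SK+O(\ell)$ entries. Take $P=P_0+2$, rounded up to a power of two in the sinusoidal case. The first two tokens and all unused tokens are *blank*, meaning that their records, and hence their $\nu_j$, are zero.

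**Step 2: First MHA layer.** Write $y_j=y_{\nu_j}(x)$. We supply token $j$ with four groups of features:

- $w_{j,u}/W$ for $u\le S$, and $2^i/W$ for $1\le2^i\le W$;
- $\tau2^iy_j$ and $\tau2^i$ for $1\le2^i\le R'$, where $\tau=\varepsilon/(R\Gamma)$;
- the digits $t_{\nu_j,\mathbf k,i}$ and the functions $E_{\mathbf k,i}(x)$;
- $hy_j$ and $h$.

There are $S+O(\ell)$ features. Since $\tau R'/h\le1$, they have the form $\mathbf M\mathbf r_j+\Psi(x)$, where $\mathbf M$ and $\mathbf M\mathbf r_j$ have entries $O(1)$ and $\Psi$ is as in Lemma 8. That lemma provides them up to error $O(\varepsilon^A)$. We first treat them as exact.

**Step 3: First FFN.** The following identities are checked by cases:
$$\sigma(t+z)+\sigma(t-z)-2\sigma(t)=|z|\,\mathbf 1_{t=0}\qquad(t\in W^{-1}\mathbb Z,\ |z|\le1/W),\tag{10}$$
$$\sigma(E+t-1)-\sigma(E-t-1)=tE\qquad(t\in\{-1,0,1\},\ E\in[0,1]).\tag{11}$$

For each $u\le S$, each index $w$ and each term $\pm|\langle a_i,y\rangle+b_i|$ of $\hat\psi_w$, use four neurons to implement (10), with that sign, for
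$$t=(w_{j,u}-w)/W,\qquad z=\tau(\langle a_i,y_j\rangle+b_i).$$
Binary expansion of $w$, $a_i$ and $b_i$ makes every preactivation a ternary combination of the features. Let $v_j$ be the sum of these outputs. If $x\in\Omega_{\nu_j}^+$, then $|z|\le1/W$, and so
$$v_j=\frac\varepsilon\Gamma\sum_{u=1}^S\hat\psi_{w_{j,u}}(y_j).$$
This takes $W\cdot\mathrm{polylog}\le\Gamma$ neurons. Identity (11) computes $\hat p_{\nu_j}(x)$ with $O(\ell)$ more.

The $\ell_1$ distance from $x$ to $\Omega_{\nu_j}$ is
$$\Delta_j=\sum_{i=1}^m\big(\sigma(-hy_{j,i})+\sigma(hy_{j,i}-h)\big).$$
Repeat these neurons $\Gamma$ times. The FFN is then ternary, has width $O(\Gamma)$, and outputs $(\hat p_{\nu_j}(x),v_j,\Gamma\Delta_j,1)$.

**Step 4: Second block.** Use one head with $d_k=\Gamma$ and $d_v=2$. Its score for key $k$ is $-\Gamma^2\Delta_k$, and its value is $(\hat p_{\nu_k}(x),v_k)$. The last FFN maps $(p,v)$ to $p+\Gamma v$ with $2+2\Gamma$ neurons. The readout selects this number in the first token. All these weights are ternary.

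Fix $x\in\mathcal X$. Some token has score zero. If $x\notin\Omega_{\nu_k}^+$, which includes all blank tokens, then $\Delta_k\ge h/\ell$ and the score is at most $-\ell^2$. Such tokens have total weight at most $Pe^{-\ell^2}$ and polynomially bounded values. Discarding them and renormalizing changes the output by $o(\varepsilon)$.

Tokens of the same patch have equal weights. By (8), the remaining output is within $o(\varepsilon)$ of a convex combination of the numbers
$$p_\nu(x)+\varepsilon\sum_i\phi_{\nu,i}(y_\nu(x)),\qquad x\in\Omega_\nu^+.$$
By (1), it is within $(1+o(1))\varepsilon$ of $g(x)$.

The layers in Steps 3 and 4 have ternary weights and polynomial size. On bounded inputs their composition is $\varepsilon^{-A_0}$-Lipschitz, with $A_0$ independent of $A$. Taking $A=A_0+2$ makes the error from Step 2 contribute $o(\varepsilon)$.

**Step 5: Parameter count.** The layers in Steps 3 and 4, apart from the readout, have $O(D\Gamma)=o(V/\ell)$ weights. Recall that $b=O(\ell)$.

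In the sinusoidal case, $D=O(\ell^3)$ and (9) give $DP=O(V/\ell)$. This bounds the sizes of $\mathbf P$ and of the readout. The first MHA layer has $O(DP\ell/b)+\mathrm{polylog}=O(V/b)$ weights.

In the learned case, $D=SK+O(\ell)=(1+o(1))SK$. The input embedding, the first MHA layer and the readout have polylog size. By (9), the matrix $\mathbf P$ has
$$DP=(1+o(1))\frac\Lambda b+O\Big(\frac V{\ell b}\Big)$$
entries. This proves both bounds. ∎

### B.2 Proof of Theorems 1 and 2 on general domains

For Theorem 1, apply the first part of Lemma 5 and Proposition 9 with $\varepsilon/2$ in place of $\varepsilon$. The same argument gives a learned ternary architecture with accuracy $\varepsilon$ and size $O(V)$.

Now let $\mathcal X$ be tame and of dimension $d$. Since $|\mathcal T_q(\mathfrak a)|\le e^{bN(\mathfrak a)}$, accuracy $\varepsilon$ forces $bN(\mathfrak a)\ge\mathcal H_\varepsilon$. With Theorem 1 this gives $\mathcal H_\varepsilon=O(V)$.

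For the reverse bound, choose at least $ct^{-d}$ points $x_i\in\mathcal X$ that are $3t$-separated. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$. For a small constant $c'$, all the functions $c't^\alpha\sum_i\pm\varphi((x-x_i)/t)$ belong to $\mathcal F$. If $c't^\alpha=2\varepsilon$, they are $4\varepsilon$-separated on $\mathcal X$. Thus $\mathcal H_\varepsilon\asymp V$, which proves part 2 of Theorem 2.

Part 1 follows from the second part of Lemma 5 and Proposition 9, since $o(V)=o(\mathcal H_\varepsilon)$.

For part 3 we may assume $N\le V$. An $\varepsilon$-net of the network class has accuracy $2\varepsilon$. Lemma 10 below therefore gives $cV\le\mathcal H_{2\varepsilon}\le C_AN\ell$. ∎

## C Proof of the generalization results

### C.1 Covering numbers

**Lemma 10.** *For $M\ge1$ and $t\le1$, the networks of one architecture with weights in $[-M,M]$ have a $t$-net of logarithmic cardinality at most $CN\log(2NM/t)$.*

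*Proof.* The output is computed in a bounded number of stages, treating the heads in parallel. Each stage consists of matrix products, sums, ReLUs or column-wise softmax maps, and all dimensions are at most $N$.

ReLU is $1$-Lipschitz. Softmax is bounded by one and is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, since its Jacobian is $\operatorname{diag}(p)-pp^\top$. Induction over the stages bounds all intermediate entries, and their Lipschitz constants with respect to the weights, by $(2NM)^C$. A weight grid of mesh $t(2NM)^{-C}$ gives the net. ∎

### C.2 Proof of Theorem 3 on general domains

Put $\mathcal R(f)=\|f-f_\rho\|_\rho^2$ and $\hat{\mathcal R}(f)=\mathcal E_{\mathcal S}(f)-\mathcal E_{\mathcal S}(f_\rho)$. For $|f|\le B$, the variable $X=(f(x)-y)^2-(f_\rho(x)-y)^2$ satisfies
$$\mathbb EX=\mathcal R(f),\qquad|X|\le4B^2,\qquad\mathbb EX^2\le16B^2\mathcal R(f).$$
Let $\theta=1/(32B^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{-\theta X}\le e^{-\theta\mathcal R(f)/2}$.

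Consider a countable family of such functions, with costs $\kappa(f)$ satisfying $\sum_fe^{-\kappa(f)}\le1$. By independence,
$$\mathbb E\sum_f\exp\big(\theta n(\mathcal R(f)/2-\hat{\mathcal R}(f))-\kappa(f)\big)\le1.$$
For any data-dependent member $\hat f$, Jensen's inequality now gives
$$\mathbb E\mathcal R(\hat f)\le2\,\mathbb E\big[\hat{\mathcal R}(\hat f)+32B^2\kappa(\hat f)/n\big].\tag{12}$$
Clipping does not increase $\mathcal E_{\mathcal S}$. Also, a fixed network $f^*$ within $\varepsilon$ of $f_\rho$ has $\mathbb E\hat{\mathcal R}(f^*)\le\varepsilon^2$.

**Estimator 1.** Apply (12) to the clipped class with $\kappa=bN=O(V)$, and compare $f_{\mathcal S}$ with $f^*$. The risk is at most $2\varepsilon^2+O(V/n)$.

**Estimator 2.** Here $N=O(V/\ell)$ and $\log n\asymp\ell$. By Lemma 10, the clipped class has a $1/n$-net of logarithmic cardinality $O(V)$. Replacing $\pi_Bf_{\mathcal S}$ by a nearest net point changes $\mathcal R$ and $\hat{\mathcal R}$ by at most $4B/n$. So (12) again gives $2\varepsilon^2+O(V/n)$.

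**Estimator 3.** A learned architecture of size $N$ is determined by ten positive integers, each at most $N$. There are therefore at most $N^{10}3^N\le e^{5N}$ ternary networks of size $N$, and the cost $\kappa=6N$ is allowed. The penalty equals $32B^2\kappa/n$. Comparing with the learned ternary network of size $O(V)$ from Appendix B.2, we obtain $2\varepsilon^2+O(V/n)$ from (12).

For $\varepsilon=n^{-\alpha/(2\alpha+d)}$, both $\varepsilon^2$ and $V/n$ equal $n^{-2\alpha/(2\alpha+d)}$. This proves Theorem 3 and completes the proof of Theorem 4. ∎
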